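# Resonance in multiplier-driven stochastic approximation for monotone CVaR-based variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier-driven algorithm of Verbree and Cherukuri solves variational inequalities defined by the conditional value-at-risk (CVaR) without projecting the primal iterate. Its guarantee requires strict monotonicity, which routing games usually lack. This paper determines what happens for monotone maps. We prove that the iterates are bounded, and that the guarantee holds if and only if a finite-dimensional eigenvalue problem has no solution. We call such a solution a resonance. Almost every rescaling of the inequality constraints removes all resonances, unless the problem contains a decoupled lossless part, in which case no rescaling does. In routing games whose suboptimal paths are linearly dependent, the costs converge while, with probability one, the flows never approach the feasible set. Giving the multiplier of the $p$-th path the weight $3^{-p}$ restores the guarantee on every network.

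## I. Introduction

Equilibria among risk-averse agents can often be described by a variational inequality (VI) whose map is the CVaR of a random cost. Routing under uncertain travel times is the standard example [2]. Verbree and Cherukuri [1] gave three stochastic approximation schemes for such problems. The one with the simplest iteration, the multiplier-driven algorithm, handles equalities with a fixed matrix and inequalities with multipliers. It is shown to reach any neighborhood of the solution if the map is strictly monotone, a constraint qualification holds, the iterates are bounded, and enough samples are drawn per iteration.

In a routing game, different path flows can load the edges identically, and then strict monotonicity fails. The simulation in [1] has several solutions, so it reports the error in the costs instead of the error in the flows. We ask whether the flows converge as well and, more generally, which monotone problems the algorithm solves.

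*Literature review.* The algorithm discretizes the saddle-point dynamics of Arrow, Hurwicz and Uzawa [3]. These converge under strict convexity and can oscillate without it [4]. Local strong convexity is also sufficient [5]. The usual remedies alter the dynamics through penalty, proximal or regularizing terms [4], [6], [8]. See [9] for recent work on augmented dynamics driven by samples.

The closest results are those of Holding and Lestas [6]. For twice differentiable concave–convex functions, they show that limiting solutions obey linear differential equations. They also give an eigenvector condition for oscillation in multi-path congestion control and note that noise excites the oscillations. Our resonance condition is of the same type. That a contraction semigroup acts by isometries on its limit sets is due to Dafermos and Slemrod [7], and we reprove the case we need. Our use of generic parameters follows the idea of structural controllability [10]. Partially damped oscillator networks are studied in [11]. These works concern continuous-time systems. We know of no earlier exact criterion for general monotone maps under a persistent bias, and of no description of the problems that rescaling alone can repair.

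*Statement of contributions.* We allow any continuous monotone map of linear growth on a polytope with a Slater point. Differentiability, uniqueness of multipliers and strict complementarity are not required. Our *first contribution* is a proof that the iterates are bounded, together with a necessary and sufficient condition for the guarantee of [1] (Theorem IV.5). Our *second contribution* is a dichotomy: almost every scaling of the constraints yields the guarantee, or none does, and an explicit obstruction decides which (Theorem IV.7). Our *third contribution* settles the question for routing games with additive uncertainty (Propositions IV.9 and IV.10). There, the non-additivity of the empirical CVaR makes failure almost sure when the suboptimal paths are linearly dependent. We close with an example solved in closed form.

## II. Preliminaries

*1) Notation.* We write $[x]^+$ for the componentwise positive part, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\mathcal D}$ for the projection onto a closed convex set $\mathcal D$. The convex hull and relative interior are denoted $\operatorname{conv}$ and $\operatorname{ri}$. The imaginary unit is $\mathbf i$, and $\mathcal U_{\mathbb C}$ is the complexification of a subspace $\mathcal U$.

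A trigonometric polynomial is a constant, called its mean, plus finitely many sinusoids of arbitrary frequencies. A nonnegative trigonometric polynomial with zero mean vanishes identically.

*2) Variational inequalities and neutral sets.* The set $\operatorname{SOL}(\mathcal H,F)$ consists of the points $h^*\in\mathcal H$ with $(h-h^*)^\top F(h^*)\ge0$ for all $h\in\mathcal H$. Let $F$ be continuous and monotone and let $\mathcal H$ be nonempty, closed and convex. Then this set is closed and convex, and it is nonempty if $\mathcal H$ is compact [12].

We call a set $\mathcal X$ *neutral* if $(h-h')^\top(F(h)-F(h'))=0$ for all $h,h'\in\mathcal X$. The next fact is an instance of Minty's argument.

**Lemma II.1** *(Neutral sets).* Let $F$ be continuous and monotone, and let $L$ be the orthogonal projector onto a subspace $\mathcal S$. If $\mathcal X$ is a neutral subset of a translate of $\mathcal S$, then $\operatorname{conv}\mathcal X$ is neutral and $LF$ is affine on it.

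*Proof.* Let $h=\sum_j\theta_jh_j$ be a convex combination of points of $\mathcal X$, and put $f=\sum_j\theta_jF(h_j)$. For every $u$,
$$(h-u)^\top(f-F(u))=\sum_j\theta_j(h_j-u)^\top(F(h_j)-F(u))\ge0,$$
because the two sides of the equality differ by $\frac12\sum_{j,l}\theta_j\theta_l(h_j-h_l)^\top(F(h_j)-F(h_l))=0$. Taking $u=h-tv$ with $v\in\mathcal S$ and $t\downarrow0$ gives $Lf=LF(h)$. Applying the equality first with $u\in\mathcal X$ and then with $u\in\operatorname{conv}\mathcal X$ gives neutrality. ∎

*3) Conditional value-at-risk.* For $\alpha\in(0,1]$,
$$\operatorname{CVaR}_\alpha[Z]=\inf_t\{t+\alpha^{-1}\mathbb E[Z-t]^+\}.$$
The estimate $\widehat{\operatorname{CVaR}}{}^N_\alpha[Z]$ is the same quantity for the empirical law of $N$ independent samples. If $Z$ lies in an interval of length $\Delta$, then both quantities lie in that interval, and
$$\mathbb E\big|\widehat{\operatorname{CVaR}}{}^N_\alpha[Z]-\operatorname{CVaR}_\alpha[Z]\big|\le\frac{\Delta}{2\alpha\sqrt N}.\tag{1}$$
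Indeed, $\mathbb E[Z-t]^+=\int_t^\infty\mathbb P(Z>u)\,du$, and each empirical tail probability has standard deviation at most $1/(2\sqrt N)$.

*4) Random series.* We use the following theorem of Lévy [14]. Suppose a series of independent real random variables converges almost surely, and let $\mu_j$ be the largest point mass of its $j$-th term. If $\prod_j\mu_j=0$, then the sum has no atoms.

## III. Problem statement and motivating example

Let $F_i(h)=\operatorname{CVaR}_\alpha[C_i(h,\xi)]$ for measurable costs $C_1,\dots,C_n$. Let
$$\mathcal H=\{h\in\mathbb R^n\mid Ah=b,\ q(h)\le0\},$$
where $q=(q^1,\dots,q^s)$ is affine with Jacobian $Dq$. Put $\mathcal S=\ker A$, let $L$ be the orthogonal projector onto $\mathcal S$, and abbreviate $\operatorname{SOL}=\operatorname{SOL}(\mathcal H,F)$. We assume the following throughout.

- **(A1)** $\mathcal H$ is compact and contains a point $\tilde h$ with $q(\tilde h)<0$.
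- **(A2)** $F$ is continuous and monotone, and $\|F(h)\|/(1+\|h\|)$ is bounded.
- **(A3)** There is $\Delta$ such that each $C_i(h,\xi)$ lies almost surely in an interval of length $\Delta$. The interval may depend on $i$ and $h$.

The linear independence qualification used in [1] implies the existence of $\tilde h$. The growth bound and (A3) take the place of the assumption in [1] that the iterates and estimation errors are bounded.

For weights $w\in\mathbb R^s_{>0}$ and $W=\operatorname{diag}(w)$, consider
$$\begin{aligned}h^{k+1}&=h^k-\gamma_kL\big(\widehat F^{N_k}(h^k)+Dq^\top\lambda^k\big),\\ \lambda^{k+1}&=\big[\lambda^k+\gamma_kWq(h^k)\big]^+.\end{aligned}\tag{2}$$
Here $\widehat F^{N_k}$ is the componentwise empirical CVaR from $N_k$ fresh samples of $\xi$. For $W=I$ this is the algorithm of [1]. For general $W$, it is the same algorithm applied to the equivalent constraints $\sqrt{w_i}\,q^i\le0$, with multipliers $\lambda_i/\sqrt{w_i}$. The weights therefore only change how $\mathcal H$ is written.

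A *run* is a deterministic choice of initial values with $Ah^0=b$ and $\lambda^0\ge0$, sample sizes $N_k$, and steps $\gamma_k>0$ with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. We put $t_k=\sum_{j<k}\gamma_j$.

We call (2) *reliable* if for every $\epsilon>0$ there is $N_\epsilon$ such that every run with $N_k\ge N_\epsilon$ for all $k$ satisfies
$$\limsup_{k\to\infty}\operatorname{dist}(h^k,\operatorname{SOL})\le\epsilon\quad\text{with probability one.}$$
This is the conclusion of [1, Proposition IV.5], stated for a solution set. Our aim is to decide when it holds.

Write the error $\beta^k=\widehat F^{N_k}(h^k)-F(h^k)$ as $e^k+m^k$, where $e^k$ is its conditional mean given the past. By (A3) and (1), the $m^k$ are uniformly bounded martingale differences, and
$$\|\beta^k\|\le\sqrt n\,\Delta,\qquad\|e^k\|\le\delta_{N_k},\qquad\delta_N:=\frac{n\Delta}{2\alpha\sqrt N}.\tag{3}$$

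### A. CVaR-based routing games

Take a directed graph with edge set $\mathcal E$, possibly with parallel edges, and a set $\mathcal O$ of distinct origin–destination pairs. Each $o\in\mathcal O$ has a positive demand $b_o$ and a nonempty set $\mathcal P_o$ of simple paths. Number all paths $1,\dots,n$. Let $A$ and $B$ be the pair–path and edge–path incidence matrices, and let $q(h)=-h$. The columns $B_p$ of $B$ are distinct nonzero $0$–$1$ vectors.

Edge $e$ costs $c_e(f_e)+\xi_e$ under the load $f_e$. We assume that $c_e:\mathbb R\to\mathbb R$ is continuous, strictly increasing and of linear growth, and that $\xi$ is bounded. Then
$$F(h)=B^\top c(Bh)+\rho,\qquad\rho_p=\operatorname{CVaR}_\alpha[B_p^\top\xi].\tag{4}$$
Assumptions (A1)–(A3) hold, and $\operatorname{SOL}$ is the set of CVaR-based Wardrop equilibria. For affine $c$, this is the form of the map stated in [1, Section V].

## IV. Convergence of the multiplier-driven algorithm

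By the rescaling above, we may take $W=I$ in the proofs of Sections IV-A and IV-B. Set
$$z=(h,\lambda),\qquad\mathcal D=\{h\mid Ah=b\}\times\mathbb R^s_{\ge0},\qquad a_i=L\nabla q^i,$$
and let $Q$ have rows $a_i^\top$. With $\Phi(z)=(LF(h)+Q^\top\lambda,\,-q(h))$, the algorithm reads
$$z^{k+1}=\Pi_{\mathcal D}\big(z^k-\gamma_k\Phi(z^k)-\gamma_k(L\beta^k,0)\big).\tag{5}$$
For $z,z'\in\mathcal D$ we have
$$(z-z')^\top(\Phi(z)-\Phi(z'))=(h-h')^\top(F(h)-F(h'))\ge0.\tag{6}$$
The letter $\kappa$ denotes constants that do not depend on the run and may change from line to line. Since the projection is nonexpansive, every $z'\in\mathcal D$ satisfies
$$\begin{aligned}\|z^{k+1}-z'\|^2\le{}&\|z^k-z'\|^2-2\gamma_k(z^k-z')^\top\Phi(z^k)\\&-2\gamma_k(h^k-h')^\top\beta^k+\kappa\gamma_k^2(1+\|z^k\|^2).\end{aligned}\tag{7}$$

### A. Boundedness of the iterates

A monotone map need not dissipate any of the energy supplied by the bias. We obtain the required dissipation from the constraints, by adding a cross term to a power of the distance.

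**Proposition IV.1** *(Boundedness).* There are $N_0$ and $R$ such that every run with $N_k\ge N_0$ satisfies $\limsup_k\|z^k\|\le R$ with probability one.

*Proof.* Since $\mathcal H$ is bounded, no nonzero $x\in\mathcal S$ has $Qx\le0$. Hence $\|[Qx]^+\|^2\ge\kappa_0\|x\|^2$ on $\mathcal S$ for some $\kappa_0>0$. Also, by Farkas' lemma, the $a_i$ generate $\mathcal S$ as a cone.

Choose $\tilde\lambda\ge0$ with $LF(\tilde h)+Q^\top\tilde\lambda=0$, and let $\tilde z=(\tilde h,\tilde\lambda)$. By (6) and (A1), there is $\kappa_1>0$ such that
$$(z-\tilde z)^\top\Phi(z)\ge-q(\tilde h)^\top(\lambda-\tilde\lambda)\ge\kappa_1\|\lambda\|-\kappa\quad\text{on }\mathcal D.$$
Define
$$x^k=h^k-\tilde h,\qquad r_k=(1+\|z^k-\tilde z\|^2)^{1/2},\qquad P_k=(\lambda^k)^\top[Qx^k]^+.$$
Consider $k$ so large that $\gamma_k\le1$, and note that $\|z^{k+1}-z^k\|\le\kappa\gamma_kr_k$. Inequality (7) and the identity $y^3-r^3=\frac32r(y^2-r^2)+(y-r)^2(y+\frac r2)$ give
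$$r_{k+1}^3-r_k^3\le3\gamma_kr_k\big(\kappa-\kappa_1\|\lambda^k\|-(x^k)^\top\beta^k\big)+\kappa\gamma_k^2r_k^3.$$
Next, $\lambda^{k+1}-\lambda^k\ge\gamma_k(Qx^k+q(\tilde h))$ and $\|x^k\|^2\ge r_k(r_k-\kappa-\|\lambda^k\|)$. Therefore
$$\begin{aligned}P_{k+1}-P_k&=(\lambda^{k+1}-\lambda^k)^\top[Qx^k]^++(\lambda^{k+1})^\top\big([Qx^{k+1}]^+-[Qx^k]^+\big)\\&\ge\gamma_kr_k\big(\kappa_0r_k-\kappa-\kappa\|\lambda^k\|\big)-\kappa\gamma_k^2r_k^2.\end{aligned}$$

Let $U_k=r_k^3-\tau P_k$. Fix $\tau>0$ so small that $r_k^3/2\le U_k\le r_k^3$, and that $\|\lambda^k\|$ has a nonpositive coefficient in the resulting bound on $U_{k+1}-U_k$. Choose $N_0$ with $\delta_{N_0}\le\tau\kappa_0/6$. Using $\log U_{k+1}-\log U_k\le(U_{k+1}-U_k)/U_k$, we get a constant $r_*\ge1$ with
$$\log U_{k+1}-\log U_k\le-\gamma_k\frac{\tau\kappa_0r_k(r_k-r_*)}{2U_k}+\eta_k,$$
where $\eta_k=\kappa\gamma_k^2-3\gamma_kr_k(x^k)^\top m^k/U_k$. The series $\sum_k\eta_k$ converges almost surely by martingale convergence.

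Put $Y_k=\log U_k+\sum_{j\ge k}\eta_j$. If $r_k\ge2r_*$, then $Y_{k+1}\le Y_k-\gamma_k\tau\kappa_0/(4r_k)$. Otherwise $Y_{k+1}\le Y_k+\kappa\gamma_k$.

Suppose the first case held for all large $k$. Then $Y_k$, and hence $r_k$, would be bounded above, and so $Y_k\to-\infty$. This contradicts $U_k\ge1/2$. Thus $r_k<2r_*$ infinitely often, and the two bounds give $\limsup_kY_k\le\log(8r_*^3)$. Hence $\limsup_kr_k\le3r_*$. ∎

### B. Resonances

Let $\mathcal Z=\operatorname{SOL}(\mathcal D,\Phi)$ be the convex set of Karush–Kuhn–Tucker pairs. Since $q$ is affine, its projection on the $h$-space is $\operatorname{SOL}$. Fix $z^*=(h^*,\lambda^*)\in\operatorname{ri}\mathcal Z$ and let
$$\mathcal I_+=\{i\mid\lambda_i^*>0\},\qquad\mathcal I_0=\{i\mid\lambda_i^*=q^i(h^*)=0\}.$$
A nonnegative affine function on $\mathcal Z$ that vanishes at $z^*$ vanishes on all of $\mathcal Z$. So every $(h,\lambda)\in\mathcal Z$ satisfies
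$$\lambda_i=0\ \ (i\notin\mathcal I_+),\qquad q^i(h)=0\ \ (i\in\mathcal I_+\cup\mathcal I_0).\tag{8}$$

Let $\mathcal K$ be the set of $v\in\mathcal S$ such that $a_i^\top v=0$ for all $i\in\mathcal I_0$, and $\{h^*-tv,\,h^*+tv\}$ is neutral for some $t>0$.

**Lemma IV.2** *(Neutral directions).* The set $\mathcal K$ is a subspace. There is a linear map $J:\mathcal K\to\mathcal S$ with $v^\top Jv=0$ such that $LF(h^*+v)=LF(h^*)+Jv$ for all small $v\in\mathcal K$.

*Proof.* Take $v_1,\dots,v_r\in\mathcal K$ that span $\operatorname{span}\mathcal K$. By Lemma II.1, $LF(h^*+tv_j)=LF(h^*)+tg_j$ for small $|t|$, with $v_j^\top g_j=0$. Monotonicity between $h^*+tv_j$ and $h^*+t'v_l$ gives $-tt'(v_j^\top g_l+v_l^\top g_j)\ge0$. Both signs of $tt'$ are allowed, so equality holds. Hence the set of all points $h^*\pm tv_j$ is neutral for small $t$. Its convex hull is a neighborhood of $h^*$ in $h^*+\operatorname{span}\mathcal K$, and Lemma II.1 gives the claims. ∎

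Let $M_w=\sum_{i\in\mathcal I_+}w_ia_ia_i^\top$. A *resonance* is a pair $\omega>0$, $v\in\mathcal K_{\mathbb C}\setminus\{0\}$ with
$$\omega^2v-\mathbf i\omega Jv-M_wv=0.\tag{9}$$
Absorbing the weights into $q$ leaves $\mathcal K$, $J$ and $M_w$ unchanged.

The continuous-time counterpart of (5) is
$$\dot h=-LF(h)-Q^\top\lambda,\qquad\dot\lambda=q(h)+\nu,\qquad\nu\ge0,\quad\nu^\top\lambda=0.\tag{10}$$
An *orbit* is a bounded Lipschitz map $z:\mathbb R\to\mathcal D$ that satisfies (10) almost everywhere.

Call a sample path *regular* if $\limsup_k\|z^k\|\le R$ and the series $\sum_k\gamma_km^k$ and $\sum_k\gamma_k(h^k)^\top m^k$ converge. When $N_k\ge N_0$, almost every path is regular, by Proposition IV.1 and martingale convergence. The next lemma is the usual compactness step of stochastic approximation [13].

**Lemma IV.3** *(Passage to the limit).* For each $j\in\mathbb N$, take a regular path of some run and an infinite set of its indices. Suppose $\sup_k\|e^k\|\to0$ as $j\to\infty$. Then indices $k_j\ge j$ can be chosen from these sets with the following property. The linear interpolants of the points $(t_k-t_{k_j},z^k)$ converge, locally uniformly along a subsequence, to an orbit.

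*Proof.* Choose $k_j$ so large that $t_{k_j}\ge j$ and that two conditions hold on the indices with $t_{k+1}\ge t_{k_j}-j$. First, $\|z^k\|\le R+1$. Second, all sums of consecutive terms of $\gamma_k^2$, $\gamma_km^k$ and $\gamma_k(h^k)^\top m^k$ have norm at most $1/j$.

The interpolants are then uniformly bounded and uniformly Lipschitz on $[-j,\infty)$, so a subsequence converges to some $z(\cdot)$. Summing (7) and passing to the limit gives
$$\|z(t')-z'\|^2-\|z(t)-z'\|^2\le-2\int_t^{t'}(z(u)-z')^\top\Phi(z(u))\,du$$
for all $t<t'$ and $z'\in\mathcal D$. Wherever $\dot z$ exists, it follows that $(z'-z)^\top(\dot z+\Phi(z))\ge0$ for all $z'\in\mathcal D$. This is (10). ∎

**Lemma IV.4** *(Structure of orbits).* Every orbit is a trigonometric polynomial whose mean $(\bar h,\bar\lambda)$ belongs to $\mathcal Z$. It satisfies $\lambda_i\equiv0$ for $i\notin\mathcal I_+$ and $\dot\lambda_i=q^i(h)$ for $i\in\mathcal I_+$. Moreover,
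$$h(t)=\bar h+\sum_j\operatorname{Re}\big(e^{\mathbf i\omega_jt}v_j\big),$$
where the sum is finite, possibly empty, and each $(\omega_j,v_j)$ is a resonance.

*Proof.* For two orbits, (6) and (10) give
$$\tfrac12\tfrac d{dt}\|z-z'\|^2=-(h-h')^\top(F(h)-F(h'))-\nu^\top\lambda'-\nu'^\top\lambda,\tag{11}$$
and all three terms are nonpositive. We first show that $d(t)=\|z(t)-z'(t)\|$ is constant. Choose $\tau_j\to-\infty$ along which both orbits converge. Time shifts of orbits are orbits, so for $t\ge\tau_j$,
$$d(t)\ge d(t+\tau_l-\tau_j)-\|z(\tau_j)-z(\tau_l)\|-\|z'(\tau_j)-z'(\tau_l)\|.$$
Letting $l\to\infty$ and then $j\to\infty$ yields $d(t)\ge\lim_{u\to-\infty}d(u)$. Since $d$ is nonincreasing, it is constant.

Apply this to $z$, its time shifts, and the constant orbits in $\mathcal Z$. Then $(z(t)-z^*)^\top(z(t')-z^*)$ depends only on $t-t'$. The shifts thus extend to a continuous group of linear isometries of $\operatorname{span}\{z(t)-z^*\}$. Hence $z$, and with it $\nu$, is a trigonometric polynomial. Each term of (11) vanishes, so the set $\mathcal X=h(\mathbb R)\cup\operatorname{SOL}$ is neutral, and
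$$\nu(t)^\top\lambda(t')=\nu(t)^\top\lambda^*=0\quad\text{for all }t,t'.$$

The mean $\bar h$ lies in $\operatorname{ri}\operatorname{conv}h(\mathbb R)$. Otherwise, separation would produce a nonzero nonnegative trigonometric polynomial with zero mean. By Lemma II.1, $LF$ is affine on $\operatorname{conv}\mathcal X$. Averaging (10) therefore gives
$$LF(\bar h)+Q^\top\bar\lambda=0,\qquad q(\bar h)=-\bar\nu\le0,\qquad\bar\nu^\top\bar\lambda=0,$$
where $\bar\nu$ is the mean of $\nu$. So $(\bar h,\bar\lambda)\in\mathcal Z$.

Put $x=h-\bar h$ and use (8).

- For $i\notin\mathcal I_+$, the function $\lambda_i\ge0$ has zero mean, so it vanishes.
- For $i\in\mathcal I_0$, the function $a_i^\top x=q^i(h)=-\nu_i\le0$ has zero mean, so it vanishes.
- For $i\in\mathcal I_+$, we have $\nu_i=0$, so $\dot\lambda_i=q^i(h)=a_i^\top x$.

Since $z^*\in\operatorname{ri}\mathcal Z$, we can write $h^*=\theta\bar h+(1-\theta)h'$ with $h'\in\operatorname{SOL}$ and $\theta\in(0,1)$. For $y\in\operatorname{conv}x(\mathbb R)$, the point $h^*+\theta y$ lies in $\operatorname{conv}\mathcal X$, and
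$$LF(h^*+\theta y)-LF(h^*)=\theta\big(LF(\bar h+y)-LF(\bar h)\big).$$
The set $\operatorname{conv}x(\mathbb R)$ is a neighborhood of $0$ in its span. Hence that span lies in $\mathcal K$, and the left side equals $\theta Jy$. It follows that $\dot x=-Jx-Q^\top(\lambda-\bar\lambda)$. Differentiating gives $\ddot x+J\dot x+M_wx=0$, and comparing frequencies gives (9). ∎

**Theorem IV.5** *(Exact condition for convergence).* Algorithm (2) is reliable if and only if there is no resonance. If there is one, then some $\epsilon_0>0$ has the following property: for every $N$, there is a run with $N_k\ge N$ such that $\limsup_k\operatorname{dist}(h^k,\operatorname{SOL})\ge\epsilon_0$ with probability at least $1/2$.

*Proof.* Suppose (2) is not reliable. Then there is $\epsilon>0$ such that, for every $j\ge N_0$, some regular path of a run with $N_k\ge j$ has $\operatorname{dist}(h^k,\operatorname{SOL})>\epsilon$ infinitely often. By (3) and Lemma IV.3, there is an orbit with $h(0)\notin\operatorname{SOL}$. Lemma IV.4 then provides a resonance.

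Conversely, let $(\omega,v)$ be a resonance. Define
$$h(t)=h^*+\theta\operatorname{Re}(e^{\mathbf i\omega t}v),\qquad\lambda_i(t)=\lambda_i^*+\theta\operatorname{Re}\frac{e^{\mathbf i\omega t}a_i^\top v}{\mathbf i\omega}\quad(i\in\mathcal I_+),$$
and set the other multipliers to zero. For small $\theta>0$, we have $\lambda\ge0$ and $q^i(h)\le0$ for $i\notin\mathcal I_+$. By Lemma IV.2 and (9), this is an orbit.

The orbit leaves $\operatorname{SOL}$. Otherwise, (8) and (10) would make $\dot h$ both orthogonal to and contained in $\operatorname{span}\{a_i\}_{i\in\mathcal I_+}$, forcing $v=0$. Choose $\epsilon_0>0$ with $2\epsilon_0<\max_t\operatorname{dist}(h(t),\operatorname{SOL})$.

It remains to show that the iterates can follow this orbit forever. Let $z$ be any bounded solution of (10) on $[0,\infty)$ with a bounded continuous second derivative. We have $z=\Pi_{\mathcal D}(z-\gamma_k(\dot z+\Phi(z)))$ at time $t_{k+1}$, and $\Phi(z(t))=(-\dot h,-q(h))$ is Lipschitz in $t$. Hence
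$$z(t_{k+1})=\Pi_{\mathcal D}\big(z(t_k)-\gamma_k\Phi(z(t_k))+O(\gamma_k^2)\big).$$
Start a run with $\gamma_k\le1$ at $z(0)$, and let $d_k=\|z^k-z(t_k)\|$. By (3), (5) and (6),
$$\mathbb E[1+d_{k+1}^2]\le(1+\kappa\gamma_k^2+\gamma_k\delta_{N_k})\,\mathbb E[1+d_k^2],$$
so that
$$\sup_k\mathbb E\,d_k^2\le\exp\Big(\sum_k\big(\kappa\gamma_k^2+\gamma_k\delta_{N_k}\big)\Big)-1.\tag{12}$$

Apply this to the periodic orbit. Choose the steps and the sample sizes $N_k\ge N$ so that the right side is at most $\epsilon_0^2/2$. For infinitely many $k$ we have $\operatorname{dist}(h(t_k),\operatorname{SOL})\ge2\epsilon_0$. For each of these, $\mathbb P(d_k\le\epsilon_0)\ge1/2$ by Markov's inequality. With probability at least $1/2$, infinitely many of these events occur. ∎

**Remark IV.6** *(Checking the condition).* If $F$ is strictly monotone, then $\mathcal K=\{0\}$ and we recover the guarantee of [1]. If $F$ is affine with Jacobian $G$, then $J$ is the restriction of $LG$ to
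$$\mathcal K=\{v\in\mathcal S\mid(G+G^\top)v=0,\ a_i^\top v=0\ (i\in\mathcal I_0)\}.\qquad\bullet$$

### C. Choice of the weights

Resonances depend on $w$, while the VI does not. We now identify the problems in which a resonance is present for every $w$. A *lossless block* is a subspace $\mathcal U\subseteq\mathcal K$ such that:

1. $J\mathcal U\subseteq\mathcal U$;
2. each $a_i$ with $i\in\mathcal I_+$ lies in $\mathcal U$ or is orthogonal to it;
3. $J$ is nonzero on $\mathcal U$, or $\mathcal U$ contains one of these $a_i$.

These $a_i$ are nonzero by (A1). Along a lossless block, the problem behaves near $h^*$ like a linear program or a bilinear zero-sum game.

**Theorem IV.7** *(Almost all weights or none).* If there is a lossless block, then (2) is reliable for no $w$. Otherwise, it is reliable for all $w\in\mathbb R^s_{>0}$ outside the zero set of a nonzero polynomial.

*Proof.* Let $\mathcal U$ be a lossless block. For real $\omega$, the operator $\omega^2I-\mathbf i\omega J-M_w$ maps $\mathcal U_{\mathbb C}$ into itself and is Hermitian. It is positive definite for large $\omega$. For small $\omega>0$ it has a negative direction, namely some $a_i\in\mathcal U$ or an eigenvector of $\mathbf iJ$ with positive eigenvalue. So it is singular for some $\omega>0$, and Theorem IV.5 applies.

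Now suppose there is no lossless block.

*Step 1: decomposition.* Extend $J$ to a skew-symmetric operator $S$ on $\mathcal S$, which is possible because $v^\top Jv=0$ on $\mathcal K$. Join $i,j\in\mathcal I_+$ if $a_i^\top S^ka_j\ne0$ for some $k\ge0$. Let $I_1,\dots,I_r$ be the components of this graph, and put
$$\mathcal U_l=\operatorname{span}\{S^ka_i\mid i\in I_l,\ k\ge0\}.$$
These subspaces are $S$-invariant and mutually orthogonal. Let $\mathcal U_0$ be the orthogonal complement of their sum in $\mathcal S$. The operator $\omega^2I-\mathbf i\omega S-M_w$ is block diagonal, with blocks $T_l(\omega,w)$ for $l=0,\dots,r$.

For $l\ge1$, let $p_l(\omega,w)$ be $\det T_l$ with all factors $\omega$ removed. It is monic in $\omega$, and it has degree at most one in each weight because each weight multiplies a matrix of rank one.

*Step 2: $p_l$ is irreducible over $\mathbb C$.* For real $\omega>\|S\|$, the operator $H=T_l(\omega,0)$ is positive definite. Put $g_{ij}=a_i^\top H^{-1}a_j$. If all weights except $w_i$ and $w_j$ are zero, then
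$$\det T_l=\det H\cdot\big((1-w_ig_{ii})(1-w_jg_{jj})-w_iw_j|g_{ij}|^2\big).\tag{13}$$
With only $w_i$ nonzero, the determinant is $(1-w_ig_{ii})\det H$. Since $g_{ii}>0$, every $w_i$ with $i\in I_l$ occurs in $p_l$.

In a factorization $p_l=p'p''$, each of these weights occurs in exactly one factor. If $w_i$ and $w_j$ occur in different factors, then (13) forces $g_{ij}=0$ for all large $\omega$. Expanding in powers of $1/\omega$ shows that $i$ and $j$ are not joined. As $I_l$ is connected, one factor depends on $\omega$ alone.

Suppose that factor has a root $\omega_0$. Then $\omega_0\ne0$, and $T_l(\omega_0,w)$ is singular for every complex $w$. Taking $w=0$ shows that $\omega_0$ is real. Now take all weights equal to $\mathbf i$, and let $v\ne0$ be a null vector. The imaginary part of $\bar v^\top T_lv$ is $-\sum_{i\in I_l}|a_i^\top v|^2$. So $v$ is orthogonal to these $a_i$ and is an eigenvector of $S$. It is then orthogonal to $\mathcal U_l$, a contradiction. The factor is therefore constant.

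*Step 3: a polynomial coprime to $p_l$.* Since there is no lossless block, $\mathcal U_l\not\subseteq\mathcal K$ for $l\ge1$. Choose a nonzero $u_l\in\mathcal U_l$ orthogonal to $\mathcal U_l\cap\mathcal K$, and define
$$n_l(\omega,w)=u_l^\top\operatorname{adj}(T_l)\,u_l.$$
Suppose $p_l$ divides $n_l$. Set all weights to one. Then $u_l^\top T_l^{-1}u_l$ has no pole other than $\omega=0$. Let $Q_l$ have the rows $a_i^\top$ with $i\in I_l$, and consider the Hermitian operator
$$\mathcal A=\begin{pmatrix}\mathbf iS&Q_l^\top\\Q_l&0\end{pmatrix}\quad\text{on }(\mathcal U_l)_{\mathbb C}\times\mathbb C^{I_l}.$$
By the Schur complement formula,
$$(u_l,0)^\top(\omega I-\mathcal A)^{-1}(u_l,0)=\omega\,u_l^\top T_l^{-1}u_l.$$
The spectral theorem now gives $\mathcal A(u_l,0)=0$, that is, $Su_l=0$ and $Q_lu_l=0$. So $u_l$ is orthogonal to $\mathcal U_l$, a contradiction. Thus $p_l$ and $n_l$ are coprime.

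*Step 4: conclusion.* The polynomial $p_l$ is also coprime to $\det T_{l'}$ for every $l'\ne l$, including $l'=0$, because that determinant involves no weight from $I_l$. The resultants in $\omega$ of all these coprime pairs are nonzero polynomials in $w$. Take $w\in\mathbb R^s_{>0}$ where their product is nonzero, and suppose $(\omega,v)$ is a resonance.

Assume first that $p_l(\omega,w)=0$ for some $l\ge1$. Then all other blocks are invertible, so $v\in(\mathcal U_l\cap\mathcal K)_{\mathbb C}$. Also $n_l(\omega,w)\ne0$. The adjugate of the singular Hermitian operator $T_l$ is a multiple of $v\bar v^\top$, so $n_l$ is a multiple of $|u_l^\top v|^2=0$. This is a contradiction.

In the remaining case, $v\in(\mathcal U_0\cap\mathcal K)_{\mathbb C}$ and $\mathbf iJv=\omega v$. The real and imaginary parts of $v$ then span a lossless block, again a contradiction. So there is no resonance, and Theorem IV.5 completes the proof. ∎

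**Remark IV.8** *(One direction can suffice).* Suppose the vectors $a_i$, $i\in\mathcal I_+$, span $\mathcal S$ and cannot be split into two mutually orthogonal groups. Then the only candidate for a lossless block is $\mathcal S$. Strict monotonicity along a single line through $h^*$ in $h^*+\mathcal S$ therefore makes (2) reliable for almost all weights, including almost all weights close to one. •

### D. Routing games

For the map (4), a pair of flows is neutral exactly when both induce the same edge loads. All equilibria thus have the same loads and costs. The multiplier is unique: $\lambda_p^*$ is the excess of $F_p(h^*)$ over the least cost for the same origin–destination pair. So $\mathcal I_+$ is the set of *suboptimal* paths, and $\mathcal I_0$ is the set of optimal paths that no equilibrium uses. Moreover,
$$J=0,\qquad\mathcal K=\{v\mid Av=0,\ Bv=0,\ v_p=0\ (p\in\mathcal I_0)\}.$$

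Let $d_p=w_p$ for suboptimal paths and $d_p=0$ otherwise, so that $M_w=L\operatorname{diag}(d)L$. In (9) we may take $v$ real. The equation then says that there are numbers $\theta_o$ with
$$(d_p-\omega^2)\,v_p=\theta_o\qquad(p\in\mathcal P_o,\ o\in\mathcal O).\tag{14}$$
Let $\pi_o$ be the fraction of paths in $\mathcal P_o$ that are optimal. When $\pi_o<1$, let $g_o\in\mathbb R^n$ be the uniform distribution on the suboptimal paths of $\mathcal P_o$ minus the uniform distribution on its optimal paths.

**Proposition IV.9** *(Reliability in routing games).* Consider the game of Section III-A.

(i) For $W=I$, algorithm (2) is reliable if and only if both of the following hold:

- (a) the columns of $\binom AB$ indexed by the suboptimal paths are linearly independent;
- (b) for each $\pi\in(0,1)$, the span of $\{g_o\mid\pi_o=\pi\}$ meets $\mathcal K$ only in $0$.

(ii) For almost every $w$, it is reliable for all costs and demands on the given network.

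(iii) For $w_p=3^{-p}$, it is reliable for all networks, costs and demands.

*Proof.* By Theorem IV.5, it suffices to determine the resonances.

(i) For $\omega=1$, equation (14) and $Av=0$ hold exactly when $v$ is supported on $\mathcal I_+$ and $Av=0$. This gives (a). For $\omega\ne1$, substituting (14) into $Av=0$ yields $\theta_o(\omega^2-\pi_o)=0$. So the solutions are the combinations of those $g_o$ with $\pi_o=\omega^2$. This gives (b).

(ii) Since $J=0$, a lossless block would contain $a_p$ for a suboptimal path $p\in\mathcal P_o$. The equation $Ba_p=0$ says that $B_p$ is the average of the columns indexed by $\mathcal P_o$. This is impossible for two or more distinct $0$–$1$ vectors. Hence Theorem IV.7 applies. Resonances depend on costs and demands only through $(\mathcal I_+,\mathcal I_0)$, which takes finitely many values.

(iii) Suppose $(\omega,v)$ is a resonance, and put $y=\omega^2$. If $\theta_o=0$, then $v$ has at most one nonzero entry on $\mathcal P_o$. These entries sum to zero, so $v$ vanishes there. If $\theta_o\ne0$, then $v_p=\theta_o/(d_p-y)$ on $\mathcal P_o$.

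Call a nonempty set $E$ of paths *balanced* if $\sum_{p\in E}1/(d_p-y)=0$. Such a sum has a negative term, and every negative term is at most $-1/y$. The terms with $d_p>3y$ add up to at most
$$\frac1y\sum_{j\ge1}\frac1{3^j-1}\le\frac3{4y}.$$
So $E$ contains a path with $d_p\in(y,3y]$. There is at most one such path in the network, and hence no two balanced sets are disjoint.

Each $\mathcal P_o$ with $\theta_o\ne0$ is balanced, so there is exactly one such $o$, and it has at least two paths. Take an edge used by some but not all of them. Since $Av=0$ and $Bv=0$, this edge splits $\mathcal P_o$ into two disjoint balanced sets, a contradiction. ∎

Condition (a) fails whenever there are more than $|\mathcal E|+|\mathcal O|$ suboptimal paths. It also fails if four suboptimal paths arise from two successive binary choices. A common rescaling of all dual steps, as used in the simulation of [1], only changes the frequency in (14).

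Theorem IV.5 exhibits failure for particular runs. Under risk aversion, a violation of (a) causes failure for every initial condition and every step sequence.

**Proposition IV.10** *(Almost sure infeasibility).* Let $W=I$ and $\alpha<1$. Suppose that (a) fails and that the support of $\xi$ has nonempty interior. Then there is $N_1$ such that the following holds with probability one, for every run with a constant sample size $N\ge N_1$: the loads $Bh^k$ and the costs $F(h^k)$ converge, but
$$\liminf_{k\to\infty}\ \min_p h_p^k<0.$$

*Proof.* The estimate used in iteration $k$ is $B^\top c(Bh^k)+\hat\rho^k$, where the $\hat\rho^k$ are bounded and i.i.d. with some mean $\rho^N$. Let $F^N$ be the map (4) with $\rho^N$ in place of $\rho$, and let $\lambda^N$ be its multiplier. By (3), $\rho^N\to\rho$. Equilibria of $F^N$ therefore accumulate only at equilibria of $F$, and so $\lambda^N\to\lambda^*$. Choose $N_1\ge\max\{2,N_0\}$ such that $\lambda^N_p>0$ for all $p\in\mathcal I_+$ and $N\ge N_1$.

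Regard the run as one for $F^N$, with $e^k=0$. Almost every path is regular. By Lemma IV.3, applied to a single path, every limit point of $z^k$ lies on an orbit of $F^N$ that consists of limit points. By Lemma IV.4, the loads along such an orbit are the equilibrium loads of $F^N$. Thus $Bh^k$ and $F(h^k)$ converge.

Let $\Omega$ be the event that the path is regular and $\liminf_k\min_ph_p^k\ge0$. On $\Omega$, these orbits satisfy $h(t)\ge0$. If $\lambda_p^N>0$, then $h_p$ has zero mean, so $h_p\equiv0$ and $\lambda_p$ is constant. The other multipliers vanish. Hence, on $\Omega$,
$$\lambda^k\to\lambda^N,\qquad h_p^k\to0\quad(p\in\mathcal I_+).$$

Since (a) fails, there is $v\ne0$ supported on $\mathcal I_+$ with $Av=0$ and $Bv=0$. It satisfies $v^\top\lambda^N=v^\top\rho^N$. Put
$$\zeta_k=v^\top h^k+\mathbf i\,v^\top(\lambda^k-\lambda^N),\qquad\chi_k=v^\top(\hat\rho^k-\rho^N).$$
On $\Omega$ we have $\zeta_k\to0$, and the positive part in (2) is eventually inactive on $\mathcal I_+$. So $\zeta_{k+1}=(1-\mathbf i\gamma_k)\zeta_k-\gamma_k\chi_k$ for large $k$. Let $\Gamma_k=\prod_{j<k}(1-\mathbf i\gamma_j)$, which has modulus at least one. Then, on $\Omega$,
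$$\frac{\zeta_k}{\Gamma_k}=\sum_{j\ge k}\frac{\gamma_j\chi_j}{\Gamma_{j+1}}\quad\text{for all large }k.\tag{15}$$

For fixed $k$, the series converges almost surely and is independent of $\zeta_k$. Infinitely many of its coefficients have nonzero real part, or infinitely many have nonzero imaginary part. If $\chi_0$ is not almost surely constant, Lévy's theorem applied to that part shows that the series has no atoms. The equality in (15) then has probability zero for each $k$, so $\mathbb P(\Omega)=0$.

It remains to show that $\chi_0$ is not almost surely constant. It is continuous in the samples, so it suffices to show that it is nonconstant on their support. Fix $N-1$ samples at an interior point $\xi^\circ$ of the support of $\xi$, and let the last one be $\xi^\circ+y$ with $y$ small. Then $\hat\rho_p=B_p^\top\xi^\circ+\phi(B_p^\top y)$, where
$$\phi(t)=\begin{cases}t\min\{1,\frac1{N\alpha}\},&t\ge0,\\[2pt]t\max\{0,1-\frac{N-1}{N\alpha}\},&t<0.\end{cases}$$
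As $\alpha<1$ and $N\ge2$, the first slope exceeds $1/N$ and the second is below $1/N$. The hyperplanes $B_p^\top y=0$ are distinct. Hence $\sum_pv_p\phi(B_p^\top y)$ has a kink along each hyperplane with $v_p\ne0$, and it is not constant near $y=0$. ∎

The last step is where risk aversion enters. For $\alpha=1$, the estimate is additive over edges and $\chi_k=0$.

## V. An example

We show that the oscillation can be as large as the demand, even when the algorithm starts at the equilibrium flow with zero multipliers.

One unit of demand travels either on a direct edge, called path $0$, or through two stages in series. Each stage offers a risky edge $R$ and a safe edge $S$. Every edge costs $\frac34$ of its load. A safe edge costs $16$ more, and a risky edge adds an independent delay that is uniform on $[0,24]$. Let $\alpha=1/2$ and $W=I$.

The CVaR of one delay is $18$, and that of the sum of two is $32$. Put $v_p=1$ for $p\in\{RS,SR\}$ and $v_p=-1$ for $p\in\{RR,SS\}$. At zero load, these four paths cost $33+v_p$. They are all suboptimal, and the unique equilibrium sends the whole demand along path $0$.

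Start (10) at this flow with $\lambda=0$, and let
$$\Lambda(t)=\tfrac{129}4\big(1-\tfrac54e^{-t/5}+\tfrac14e^{-t}\big),$$
which solves $5\ddot\Lambda+6\dot\Lambda+\Lambda=129/4$. Substitution shows that the solution is
$$h_0=1+4\dot\Lambda,\quad\lambda_0=0,\qquad h_p=-\dot\Lambda-v_p\sin t,\quad\lambda_p=\Lambda+v_p(1-\cos t).$$
The multipliers stay nonnegative. Indeed, $\dot\Lambda\ge\frac{129}{20}te^{-3t/5}$, which is at least $t$ on $[0,2]$, so $\Lambda\ge\min\{t^2/2,2\}\ge1-\cos t$.

Each of the four stage edges carries the load $-2\dot\Lambda$. All loads and costs therefore converge exponentially to their equilibrium values, and a plot of $\|F(h)-F(h^*)\|$ would indicate success. Yet four path flows swing between $-1$ and $1$ in the limit. The amplitude is $(18+18-32)/4$, a quarter of the amount by which CVaR fails to be additive.

By (12), runs with small steps and large, suitably growing sample sizes follow this solution in mean square for all time. By Proposition IV.9, the weights $3^{-p}$ make the algorithm reliable here.

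## VI. Conclusions

For monotone CVaR-based VIs, the multiplier-driven algorithm keeps its guarantee exactly when it has no resonance. Resonances arise in simple routing games, where they leave the flows infeasible although the costs converge. Unless the problem has a lossless block, they result from the way the constraints are scaled, and almost any other scaling removes them. These results are asymptotic. They give no rate for the decay of the oscillations after rescaling, which may be slow. Finding the best weights and treating nonlinear constraints remain open.
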